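# When Do Collapsed Modalities Need a Shared Space? Pair Matching on Generic Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In contrastive models, each modality tends to collapse into its own subspace. Yi, Douady and Chen (2026) report that alignment in the intersection of these subspaces, the *shared space*, dominates downstream performance. We ask how far this can be turned into a theorem: (1) When can retrieval succeed without a shared space? (2) How much can be encoded outside it? We fix $M$ subspaces of dimension $k$ in $\mathbb R^h$ and let the gallery size tend to infinity.

For smooth encoders, large $k$ and $h\ge Mk$, there is a threshold between four and five modalities. On an open set of subspaces with no shared direction, four modalities can be matched pairwise with intrinsic dimension at least $k-10$. On almost every five subspaces, pairwise matching forces one modality below $5k/6+1$.

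For any fixed ratio $k/h<1$ and almost all subspaces containing a given shared space, pairwise matching by smooth encoders leaves the $j$-th richest modality only $O(1+h/j)$ dimensions outside that space. For fixed proportions and $1\ll M\ll h$, a construction attains the order $h/M$.

Smoothness cannot be dropped. If $k\ge 3h/4$, $M\le h/16$ and $h$ is large, any subspaces carry a perfectly matched Cantor-type representation with loss at most $-ch\log(1/\tau)$ at low temperature $\tau$, for an absolute constant $c>0$.

## 1. Introduction

Multimodal contrastive learning (MCL) embeds several views of a sample on one sphere so that each view retrieves the others (Radford et al., 2021). The learned modalities stay apart (Liang et al., 2022), and contrastive embeddings often fill only part of the available space (Jing et al., 2022).

Yi et al. (2026) connect these two observations. They confine images and texts to two hyperplanes and study the convergent optimal representation (COR) as the number of samples grows. Assuming von Mises–Fisher marginals and equal intra-modal similarities, they find that paired projections onto the shared space agree at the optimum. They note that such pairs *can* still be mis-matched. Their experiments then single out shared space alignment as the main factor in performance.

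This leaves open whether geometry ever makes the shared space necessary. With two modalities it need not. If all principal angles between two subspaces are equal and acute, cross-modal scores are ordinary inner products times a positive constant, although the subspaces meet only at the origin. Current systems, however, join many modalities (Girdhar et al., 2023) or many languages, each occupying its own subspace (Chang et al., 2022). We therefore study the subspace constraint for $M$ modalities, with arbitrary smooth encoders and arbitrary latent densities.

We first locate the point at which the constraint becomes costly. Suppose $h\ge Mk$. If the pairs of modalities to be matched form a union of two forests, then on an open set of linearly independent subspaces fewer than $3M$ dimensions are lost (Theorem 1). Any other pattern loses a positive fraction of the $k$ dimensions on almost all subspaces (Theorem 2). In this sense, **four modalities can do without a shared space, and five cannot**.

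We next allow any ambient dimension and any shared space. Theorem 3 shows that on almost all subspaces, **when many smooth encoders are matched pairwise, most of them vary in few dimensions outside the shared space**. Encoders that exceed the bound *must* be mis-matched in large galleries (Corollary 1). Theorem 4 shows that the rate $h/M$ is optimal for fixed proportions and $1\ll M\ll h$.

Finally, we turn to the loss. The bound limits how fast the loss of a fixed smooth representation of locally constant rank can fall with the temperature (Corollary 2). For $k=3h/4$ and $1\ll M\le h/16$, Theorem 5 shows that **a fractal representation breaks this limit**.

## 2. Preliminary

Let $0\le s<k<h$ and $M\ge2$. The *collapse ratio* is $\gamma=(h-k)/h$. Logarithms are natural.

**Definition 1** (Configuration). Fix a subspace $\mathbb C\subset\mathbb R^h$ of dimension $s$, the *shared space*, and let $\Pi$ be the orthogonal projection onto $\mathbb C^\perp$. A *configuration* is a tuple of $k$-dimensional subspaces $\mathbb A_1,\dots,\mathbb A_M$ containing $\mathbb C$. "Almost every configuration" refers to choosing the subspaces $\mathbb A_m\cap\mathbb C^\perp$ independently and uniformly in $\mathbb C^\perp$.

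If $M(h-k)\ge h-s$, almost every configuration has $\bigcap_m\mathbb A_m=\mathbb C$.

**Definition 2** (Representation). A *representation* consists of a random latent variable $z$ and measurable maps $f_m$ with values in $\mathbb A_m\cap\mathbb S^{h-1}$. It is *smooth* if $z$ has a density on a smooth manifold and each $f_m$ is $C^2$. In that case, the *intrinsic dimension* and the *private dimension* of modality $m$ at $z$ are
$$r_m(z)=\operatorname{rank}Df_m(z),\qquad \rho_m(z)=\operatorname{rank}\Pi Df_m(z).$$

Clearly $\rho_m\le r_m\le s+\rho_m$. The latent variable may include modality-specific noise, and $f_m$ is the encoder composed with the map that generates the data. Piecewise smooth maps are covered after a closed null set is deleted. In our constructions the embeddings are chosen freely within the subspaces.

**Definition 3** (Pair Matching). The *margin* of $z$ against $z'$, when modality $m$ queries modality $n$, is
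$$\delta_{mn}(z,z')=f_m(z)\cdot\big(f_n(z)-f_n(z')\big).$$
In a finite gallery, $z$ is *well-matched* for $\{m,n\}$ if $\delta_{mn}(z,z')>0$ and $\delta_{nm}(z,z')>0$ for every other sample $z'$. A representation is *perfectly matched* on a graph $\Gamma$ with vertex set $[M]$ if these inequalities hold for all edges and all $z\ne z'$. The *matching graph* $\Gamma(z)$ contains $\{m,n\}$ if both margins are nonnegative for almost every $z'$.

For unit vectors, this notion of well-matched is that of Yi et al. (2026). The matching graph records which pairs can survive a growing gallery. If $\{m,n\}\notin\Gamma(z)$, an independent sample beats $z$ with some probability $q>0$. Among $N$ i.i.d. samples,
$$\Pr\big(z\text{ is well-matched for }\{m,n\}\mid z\big)\le(1-q)^{N-1}\to0.\tag{1}$$

**Definition 4** (Population Loss). For $\tau>0$, put $F_{mn}(z)=\mathbb E_{z'}\,e^{-\delta_{mn}(z,z')/\tau}$ and
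$$\mathcal L_\tau=\binom M2^{-1}\sum_{m\ne n}\mathbb E_z\log F_{mn}(z),$$
where the sum is over ordered pairs.

For $M=2$ this is the quantity $\lim_{N\to\infty}(\mathcal L_{\rm MCL}-2\log N)$ whose minimizers define the COR.

## 3. When Is a Shared Space Needed

In this section $s=0$ and $h\ge Mk$, so almost every configuration is linearly independent.

### 3.1. Sparse Matching

**Theorem 1.** *Let $s=0$, $k\ge3M$ and $h\ge Mk$. Let $\Gamma$ be a union of two forests on $[M]$, let $\phi\in(0,\pi/2)$, and let $\varepsilon>0$. There is a nonempty open set of configurations with the following properties:*

*(A1) The subspaces are linearly independent, and all principal angles between them are within $\varepsilon$ of $\phi$.*

*(A2) Some smooth representation is perfectly matched on $\Gamma$ and has $r_m\ge k-3M+2$ everywhere, for every $m$.*

The proof is in Sec. B.1. The theorem covers matching all modalities to one anchor or to two anchors. It also covers the complete graph on four vertices, which is the union of the paths $1,2,3,4$ and $2,4,1,3$. In that case at most ten dimensions are lost.

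### 3.2. Dense Matching

**Theorem 2.** *Let $s=0$ and $h\ge Mk$. For almost every configuration, every smooth representation has the following property at almost every $z$. Each subgraph of $\Gamma(z)$ with $v\ge1$ vertices and $e$ edges has a vertex $m$ with*
$$r_m(z)<\frac{2vk}{e+2}+1.$$

The proof is in Sec. B.2. For five modalities matched pairwise, the bound is $5k/6+1$.

The two theorems cover complementary classes of graphs. By the theorem of Nash-Williams (1964), a graph is a union of two forests exactly when each nonempty subgraph has $e\le2v-2$. Any other graph has a subgraph with $e\ge2v-1$, and then some modality loses more than $k/(2M+1)-1$ dimensions.

> **Conclusion 1:** Fix $M$, let $k$ grow and let $h\ge Mk$. Smooth encoders can be perfectly matched with $k-O(1)$ dimensions, on a positive-measure set of subspaces with no shared space, if and only if the required pairs form a union of two forests.

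## 4. How Much Lies Outside the Shared Space

Theorem 2 needs independent subspaces. We now allow them to overlap heavily, as they do when $k$ is a fixed fraction of $h$.

### 4.1. The Upper Bound

Put $\alpha_\gamma=\frac8\gamma\log\frac8\gamma$.

**Theorem 3.** *Let $0\le s<k<h$. For almost every configuration, every smooth representation has the following property at almost every $z$. Each nonempty clique $J$ of $\Gamma(z)$ satisfies*
$$\min_{m\in J}\rho_m(z)\le\max\Big\{\frac2\gamma,\ \frac{\alpha_\gamma h}{|J|}\Big\}.$$

The proof is in Sec. B.3. Suppose $\Gamma(z)$ is complete, and order the private dimensions as $\rho_{(1)}\ge\dots\ge\rho_{(M)}$. Applying the theorem to the first $j$ of them gives
$$\rho_{(j)}(z)\le\max\{2/\gamma,\ \alpha_\gamma h/j\}\qquad(1\le j\le M).\tag{2}$$

Corollary 1 of Yi et al. (2026) states that a mis-match is possible. Theorem 3 gives a condition under which it is unavoidable.

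**Corollary 1.** *For almost every configuration, the following holds. Suppose a smooth representation has $\rho_m>\max\{2/\gamma,\alpha_\gamma h/M\}$ almost surely for every $m$. Among $N$ i.i.d. samples, the expected fraction that is well-matched for all pairs of modalities tends to zero as $N\to\infty$.*

Indeed, $\Gamma(z)$ is almost surely incomplete, so (1) and dominated convergence apply.

### 4.2. A Matching Construction

**Theorem 4.** *Suppose $M(h-k)\ge h-s$ and*
$$B:=\frac{(k-s)(h-s)}{16(h-k)M}\ge2.$$
*Almost every configuration carries a smooth representation that is perfectly matched on the complete graph and satisfies, for all $m,n,z,z'$:*

*(A3) $\rho_m(z)>B-2$ and $r_m(z)\ge\rho_m(z)+s-1$.*

*(A4) $f_m(z)$ and $f_n(z)$ have the same projection onto $\mathbb C$.*

*(A5) $f_m(z)\cdot f_m(z')=f_n(z)\cdot f_n(z')$.*

The proof is in Sec. B.4. Conditions (A4) and (A5) are the shared space alignment and the intra-modal isometry of Yi et al. (2026). So imposing them does not change the following order of growth.

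> **Conclusion 2:** Fix $s/h<k/h<1$ and let $1\ll M\ll h$. On almost every configuration, the largest intrinsic dimension that $M$ smooth, pairwise matched encoders can all have is $s+\Theta(h/M)$.

## 5. What Happens to the Loss

### 5.1. Smooth Representations

**Corollary 2.** *For almost every configuration, every fixed smooth representation whose ranks $r_m$ are locally constant satisfies*
$$\liminf_{\tau\to0}\frac{\mathcal L_\tau}{\log(1/\tau)}\ge-\Big(s+\frac2\gamma+\frac{2\alpha_\gamma h}{M}\Big).$$

The proof is in Sec. B.5. Piecewise analytic maps satisfy the rank condition off a closed null set.

### 5.2. Fractal Representations

**Theorem 5.** *There are absolute constants $c,h_0>0$ such that the following holds for $h\ge h_0$, $k\ge3h/4$ and $M\le h/16$. Every configuration carries a representation, indexed by a Cantor set, that is perfectly matched on the complete graph and satisfies*
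$$\limsup_{\tau\to0}\frac{\mathcal L_\tau}{\log(1/\tau)}\le-ch.$$

The proof is in Sec. B.6. For example, take $s=0$, $k=3h/4$ and $M=h/16$. The exponent in Corollary 2 is then bounded by an absolute constant, while the exponent in Theorem 5 grows linearly in $h$.

> **Conclusion 3:** Let $s=0$, $k=3h/4$ and $1\ll M\le h/16$. On almost every configuration, no fixed smooth representation of locally constant rank has the low-temperature exponent of the COR.

## 6. Conclusion

For smooth encoders on fixed generic subspaces, the need for a shared space depends on how many pairs of modalities must be matched in large galleries. On independent subspaces, a loss proportional to $k$ first becomes unavoidable at five modalities matched pairwise. With many modalities, most encoders keep only $O_\gamma(1+h/M)$ private dimensions. Theorem 4 shows that the rate cannot be improved in the proportional regime, and Theorem 5 shows that the resulting bound on the loss does not extend to arbitrary representations.

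## References

- Alberti, G. A Lusin type theorem for gradients. *J. Funct. Anal.*, 1991.
- Bafna, N., Verma, N., Zouhar, V., Koehn, P., and Yarowsky, D. There is no theoretical curse of multilinguality for embedding space structure. arXiv:2608.17088, 2026.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Balogh, Z. M. Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.*, 2003.
- Bangachev, K., Bresler, G., Noman, I., and Polyanskiy, Y. Global minimizers of sigmoid contrastive loss. *NeurIPS*, 2025.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Buhler, J., Gupta, R., and Harris, J. Isotropic subspaces for skewforms and maximal abelian subgroups of $p$-groups. *J. Algebra*, 1987.
- Chang, T. A., Tu, Z., and Bergen, B. K. The geometry of multilingual language model representations. *EMNLP*, 2022.
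- Dasgupta, S. and Gupta, A. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- Girdhar, R., et al. ImageBind: One embedding space to bind them all. *CVPR*, 2023.
- Gui, Y., Ma, C., and Ma, Z. Multi-modal contrastive learning adapts to intrinsic dimensions of shared latent variables. arXiv:2505.12473, 2025.
- Jing, L., Vincent, P., LeCun, Y., and Tian, Y. Understanding dimensional collapse in contrastive self-supervised learning. *ICLR*, 2022.
- Kim, Y.-H. and McCann, R. J. Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.*, 2010.
- Liang, W., Zhang, Y., Kwon, Y., Yeung, S., and Zou, J. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.
- Mattila, P. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
- Nash-Williams, C. St. J. A. Decomposition of finite graphs into forests. *J. London Math. Soc.*, 1964.
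- Radford, A., et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- Sloboda, T. Sheaf-Laplacian obstruction and projection hardness for cross-modal compatibility on a modality-independent site. arXiv:2604.07632, 2026.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- Whiteley, W. The union of matroids and the rigidity of frameworks. *SIAM J. Discrete Math.*, 1988.
- Yi, L., Douady, R., and Chen, C. The convergent representation of contrastive vision-language models: Geometry, modality gap and shared space alignment. *ICML*, 2026.

# A. More Discussions

## A.1. Related Work

**Contrastive representations.** The closest work is Yi et al. (2026), from which we take the subspace constraint, the shared space and pair matching. Wang and Isola (2020) describe the unconstrained optimum for one encoder. Gui et al. (2025) relate the low-temperature loss to intrinsic dimension when aligned encoders exist. Our subspaces generally rule out such encoders.

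**Many modalities.** Bangachev et al. (2025) synchronize several modalities by adding modality-specific coordinates to common content. Bafna et al. (2026) argue that the structure of an embedding space imposes no inherent curse of multilinguality. In these works the geometry can be designed. Theorem 3 is a complementary lower bound on the cost of not designing it: on generic subspaces, smooth encoders must place most of their content in the common part. Sloboda (2026) studies a different obstruction, concerning maps between independently trained embeddings.

**Sources of the techniques.** The symmetry in Lemma 1 is the familiar Lagrangian property of optimal matchings (Kim and McCann, 2010). Lemma 2 adapts the incidence count for isotropic subspaces of generic skew forms (Buhler et al., 1987). Certifying generic rank by a decomposition into forests comes from rigidity theory (Whiteley, 1988).

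The main technical step here is Lemma 3, which controls the case where the symmetry equations are dependent. It uses generic flags and the standard diagonal count for ladder determinantal varieties. The idea that Cantor-type sets escape integrability conditions goes back to Alberti (1991) and Balogh (2003). Theorem 5 implements it for all pairs of modalities at once, with constants independent of $M$.

## A.2. Connections With Shared Space Alignment

Theorem 3 bounds dimensions, and it cannot be strengthened to force equal shared projections. When $s>0$, the two components in construction (7) can be given any positive modality-dependent weights whose squares sum to one. Matching stays perfect, while the shared projections differ.

Our results also do not contradict the correlations measured by Yi et al. (2026). They show that with two modalities, the subspace constraint alone does not make a shared space necessary.

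## A.3. Limitations

The subspaces are exact and fixed. Training could move them toward the exceptional null sets of Theorems 2 and 3, for instance by enlarging their intersection. We give no uniform bound on the gallery size at which mis-matches appear, and we report no experiments.

Theorem 1 holds on an open set of configurations, not necessarily on all of them. The constant $\alpha_\gamma$ is not optimized: for $s=0$ and $\gamma=1/2$, Theorem 3 is informative only from about ninety modalities. Corollary 2 does not cover smooth representations that change with $\tau$.

# B. Proofs

We use the following facts about semialgebraic sets (Bochnak et al., 1998, Secs. 2.8 and 9.3).

- Dimension is unchanged by closure, and the dimension of a finite union is the maximum of the dimensions.
- A semialgebraic subset of less than full dimension in a product of Grassmannians has measure zero.
- For a continuous semialgebraic surjection $S\to T$, the difference $\dim S-\dim T$ lies between the smallest and the largest dimension of a fiber.

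## B.1. Details of Theorem 1

*Proof.* Partition the edge set $E$ of $\Gamma$ into forests $E_1$ and $E_2$, so that $|E|\le2M-2$. Write each edge as $e=(m,n)$ with $m<n$. For orthonormal bases $Q_m\in\mathbb R^{h\times k}$ of the subspaces, put $G_{mn}=Q_m^\top Q_n$. We look for invertible $k\times k$ matrices $T_m$ such that
$$S_e:=T_m^\top G_{mn}T_n\ \text{ is symmetric positive definite for every }e\in E.\tag{3}$$

**Step 1: Linearization.** Suppose $G_{mn}=\operatorname{diag}(p_e^1,\dots,p_e^k)$ on each edge, and write $T_m=I+\Xi_m$. Fix $i<j$, and put $a_m=(\Xi_m)_{ij}$ and $b_m=(\Xi_m)_{ji}$. To first order, the $(i,j)$ entry of $S_e-S_e^\top$ is
$$p_e^i(a_n-a_m)-p_e^j(b_n-b_m).\tag{4}$$
Different pairs $(i,j)$ involve different unknowns. So the derivative of $(T_m)\mapsto(S_e-S_e^\top)_{e\in E}$ at $T_m=I$ maps onto the tuples of skew matrices if, for each $i<j$, (4) defines a surjection $\mathbb R^M\times\mathbb R^M\to\mathbb R^E$.

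This holds when $p^i$ is the indicator of $E_1$ and $p^j$ is the indicator of $E_2$, because differences across the edges of a forest can be prescribed freely. Surjectivity is the nonvanishing of some minor. It therefore holds for all $i<j$ simultaneously on a dense set of arrays $(p_e^i)$.

**Step 2: An open set of configurations.** Choose such an array with all entries close to $\cos\phi$. Put $G_{mn}=\cos\phi\,I$ on non-edges and $G_{mm}=I$. The block matrix $(G_{mn})$ is close to
$$\big((1-\cos\phi)I_M+\cos\phi\,\mathbf 1\mathbf 1^\top\big)\otimes I_k,$$
so it is positive definite. Since $h\ge Mk$, it is the Gram matrix of bases of a linearly independent configuration. The cosines of the principal angles are the singular values of the blocks $G_{mn}$. Hence (A1) holds at this configuration and near it.

At this configuration, $T_m=I$ solves (3). By Step 1 and the implicit function theorem, every nearby configuration admits $T_m$ near $I$ that make all $S_e$ symmetric. The $S_e$ remain positive definite by continuity.

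**Step 3: The representation.** Consider the map
$$z\mapsto\big((\|T_mz\|^2)_{m\in[M]},\ (z^\top S_ez)_{e\in E}\big)$$
on $\mathbb R^k$. Choose $z_0\ne0$ at which its derivative has maximal rank. By the constant rank theorem, its level set near $z_0$ is a manifold $Z$ of dimension at least $k-M-|E|\ge k-3M+2$.

Give $Z$ any density and define $f_m(z)=Q_mT_mz/\|T_mz_0\|$. These are unit vectors in $\mathbb A_m$, and $r_m=\dim Z$. For an edge $e=(m,n)$ and distinct $z,z'\in Z$, the equality $z^\top S_ez=z'^\top S_ez'$ gives
$$\delta_{mn}(z,z')=\delta_{nm}(z,z')=\frac{(z-z')^\top S_e(z-z')}{2\|T_mz_0\|\,\|T_nz_0\|}>0.$$
This proves (A2). $\square$

## B.2. Details of Theorem 2

Let $J\subset[M]$ be nonempty and let $r\ge1$. We say that a tuple $X=(X_m)_{m\in J}$ of $h\times r$ matrices *fits* a configuration if each $X_m$ has range in $\mathbb A_m$ and each $\Pi X_m$ is injective. Lemma 1 below extracts such tuples from a representation, and Lemma 2 excludes them by counting dimensions.

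### B.2.1. Proof of Theorem 2

*Proof.* Fix a graph $H$ with vertex set $J$, with $v$ vertices and $e$ edges. Fix an integer $r\le k$ with $r\ge2vk/(e+2)+1$.

Let $\mathcal W$ consist of the tuples whose $vr$ columns are linearly independent and for which $X_m^\top X_n$ is symmetric on every edge of $H$. On matrices of full column rank, the Gram map is a submersion into the symmetric matrices. The symmetry conditions are $er(r-1)/2$ independent linear equations on the Gram matrix. Hence
$$\dim\mathcal W=vhr-er(r-1)/2.$$
Our choice of $r$ gives $r(e+2)>2vk+e$, which is equivalent to $\dim\mathcal W<r^2+vr(h-k)$. By Lemma 2, for almost every configuration no member of $\mathcal W$ fits.

There are finitely many choices of $H$ and $r$. Discard all the corresponding null sets, along with the configurations that are not linearly independent. In a remaining configuration, every fitting tuple has linearly independent columns.

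Now let $z$ satisfy the conclusion of Lemma 1. If a subgraph $H$ of $\Gamma(z)$ violated the theorem, Lemma 1 with $r=\min_{m\in J}r_m(z)$ would give a fitting member of $\mathcal W$. Here $r_m=\rho_m$ because $s=0$. This is a contradiction. $\square$

### B.2.2. Technical Lemmas Part 1

**Lemma 1.** *For any smooth representation and almost every $z$, the following holds. Whenever $1\le r\le\min_{m\in J}\rho_m(z)$, there is a fitting tuple of $h\times r$ matrices such that $X_m^\top X_n$ is symmetric for every edge of $\Gamma(z)$ inside $J$.*

*Proof.* Work in a chart, with latent density $p$. Let $Z_{mn}=\{z:\{m,n\}\in\Gamma(z)\}$, which is measurable by Fubini's theorem.

Let $z\in Z_{mn}$ be a Lebesgue density point of $\{p>0\}$. The function $\delta_{mn}(z,\cdot)$ vanishes at $z$. If its gradient at $z$ were nonzero, it would be negative on a set of density $1/2$ at $z$, and so with positive probability. This contradicts $z\in Z_{mn}$. Therefore
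$$f_m\cdot\partial_jf_n=0\quad\text{almost surely on }Z_{mn},\text{ for every }j.\tag{5}$$

The left side of (5) is a $C^1$ function, so its gradient vanishes at the density points of its zero set. Thus, almost surely on $Z_{mn}$,
$$\partial_if_m\cdot\partial_jf_n=-f_m\cdot\partial_i\partial_jf_n.$$
The right side is symmetric in $i$ and $j$. Hence $Df_m^\top Df_n$ is symmetric.

For a generic linear map $T$ from $\mathbb R^r$ to the tangent space at $z$, the maps $\Pi Df_m(z)T$ are injective for all $m\in J$. Take $X_m=Df_m(z)T$. $\square$

**Lemma 2.** *Let $\mathcal W$ be a semialgebraic set of tuples of $h\times r$ matrices indexed by $J$. Suppose it is invariant under $(X_m)\mapsto(X_mT)$ for $T\in GL_r$, and*
$$\dim\mathcal W<r^2+|J|\,r(h-k).$$
*Then for almost every configuration, no member of $\mathcal W$ fits.*

*Proof.* We may assume $r\le k-s$. Let $\mathcal I$ be the semialgebraic set of pairs $(X,(\mathbb A_m)_{m\in J})$ in which $X\in\mathcal W$ fits.

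For fixed $X$, each $\mathbb A_m$ must contain a given subspace of dimension $s+r$. Such $\mathbb A_m$ form a Grassmannian of dimension $(k-s-r)(h-k)$. Hence
$$\dim\mathcal I\le\dim\mathcal W+|J|(k-s-r)(h-k).$$

Now project $\mathcal I$ to the subspaces. Each nonempty fiber contains a free $GL_r$-orbit, so it has dimension at least $r^2$. The image therefore has dimension less than $|J|(k-s)(h-k)$. This number is the dimension of the space of all $(\mathbb A_m)_{m\in J}$, so the image is a null set. $\square$

## B.3. Details of Theorem 3

Define
$$\mathcal V(j,r)=\big\{(X_1,\dots,X_j)\in(\mathbb R^{h\times r})^j:\ X_m^\top X_n\text{ is symmetric for all }m,n\big\}.$$
When $jr>h$, the columns are necessarily dependent, and the submersion argument of Sec. B.2.1 is unavailable. Lemma 3 below replaces it.

### B.3.1. Proof of Theorem 3

*Proof.* Fix a set $J$ of size $j$ and an integer $r\le k-s$. Put $u=jr/h$, and suppose that $r>2/\gamma$ and $u>\alpha_\gamma$. In particular $u>1$, so
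$$\sum_{m=1}^j\min\{r,h/m\}\le\int_0^j\min\{r,h/x\}\,dx=h(1+\log u).$$
Since $r\le h$, Lemma 3 gives
$$\dim\mathcal V(j,r)\le jh+2h^2(1+\log u).$$

The first term is less than $\gamma uh^2/2$, because $r>2/\gamma$. For the second, the inequality $\log x\le x-1$ at $x=\gamma u/8$ gives
$$1+\log u\le\log(8/\gamma)+\gamma u/8<\gamma u/4,$$
where the last step uses $u>\alpha_\gamma$. Therefore
$$\dim\mathcal V(j,r)<\gamma uh^2=jr(h-k).$$

By Lemma 2, for almost every configuration no member of $\mathcal V(j,r)$ fits on $J$. Discard the finitely many null sets obtained from all such $J$ and $r$. Let $z$ satisfy the conclusion of Lemma 1. A clique of $\Gamma(z)$ violating the theorem would give a fitting member of $\mathcal V(j,r)$ with $r=\min_{m\in J}\rho_m(z)$, which is a contradiction. $\square$

### B.3.2. Technical Lemmas Part 2

**Lemma 3.** *For all $j,r\ge1$,*
$$\dim\mathcal V(j,r)\le jh+(h+r)\sum_{m=1}^j\min\{r,h/m\}.$$

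*Proof.* Let $e_1,\dots,e_r$ be the standard basis. For $S\subset[j]$ and $0\le i\le r$, put
$$\ell_X(S,i)=\dim\operatorname{span}\{X_ne_a:\ n\in S,\ a\le i\}.$$
Call $X$ *balanced* if $\ell_X(S,i)$ depends only on $|S|$ and $i$. This is a semialgebraic condition.

**Step 1: Balanced tuples are dense.** For $X\in\mathcal V(j,r)$ and a $j\times j$ matrix $g$, put $(gX)_m=\sum_ng_{mn}X_n$. By bilinearity, $gX\in\mathcal V(j,r)$.

The number $\ell_{gX}(S,i)$ is the rank of a matrix that depends linearly on $g$. So it equals its maximum over $g$ on a dense open set. That maximum depends on $S$ only through $|S|$, since the rows of $g$ can be permuted. Thus $gX$ is balanced for a dense set of $g$.

Letting $g\to I$ shows that the balanced tuples are dense in $\mathcal V(j,r)$. It is enough to bound their dimension.

**Step 2: Each modality adds few directions.** For balanced $X$, write $\ell(m,i)$ for the value at $|S|=m$. The dimension of a span is submodular. Applied to $\{1,\dots,m\}$ and $\{2,\dots,m+1\}$, this gives
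$$\ell(m+1,i)+\ell(m-1,i)\le2\ell(m,i).$$
The increments in $m$ are therefore nonincreasing. They sum to at most $h$, and each is at most $r$. Hence
$$\ell(m,i)-\ell(m-1,i)\le d_m:=\min\{r,\lfloor h/m\rfloor\}\quad\text{for every }i.\tag{6}$$

**Step 3: Summing the fibers.** Choose $X_1,\dots,X_j$ in order. By (6) and Lemma 4, once $X_1,\dots,X_{m-1}$ are fixed, the possible $X_m$ form a set of dimension at most $h+(h+r)d_m$. Summing over $m$ proves the lemma. $\square$

**Lemma 4.** *Fix $h\times r$ matrices $X_1,\dots,X_{m-1}$ and an integer $d\ge0$. Put $W_i=\operatorname{span}\{X_ne_a:n<m,\ a\le i\}$. Let $\mathcal Y$ be the set of matrices $Y=[y_1,\dots,y_r]$ such that:*

*(i) $X_n^\top Y$ is symmetric for every $n<m$.*

*(ii) For every $i$, the vectors $y_1,\dots,y_i$ span at most $d$ dimensions modulo $W_i$.*

*Then $\dim\mathcal Y\le h+(h+r)d$.*

*Proof.* Choose orthonormal coordinates in which $W_i$ is spanned by the first $w_i$ coordinate vectors, where $0=w_0\le w_1\le\dots\le w_r\le h$. The positions $(a,i)$ of $Y$ fall into three classes.

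**Case 1: $a\le w_{i-1}$.** By (i), $y_i\cdot X_ne_b=y_b\cdot X_ne_i$ for $n<m$ and $b<i$. The vectors $X_ne_b$ span $W_{i-1}$. So these entries of $y_i$ are determined by the earlier columns.

**Case 2: $w_{i-1}<a\le w_i$.** There are at most $h$ such positions in total.

**Case 3: $a>w_i$.** Let $R(a,i)$ be the rank of the submatrix with rows $a,\dots,h$ and columns $1,\dots,i$. An empty submatrix has rank zero. By (ii), $R(a,i)\le d$.

Call the position a *jump* if $R(a,i)>R(a+1,i-1)$. If $(a,i)$ is in Case 3, then $(a+1,i-1)$ is either in Case 3 or outside the matrix. Along a diagonal $a+i=\text{const}$, the function $R$ is nondecreasing in $i$. So each diagonal contains at most $d$ jumps, and there are at most $(h+r)d$ jumps in total.

At a position that is not a jump, write the submatrix as
$$\begin{pmatrix}v^\top&Y_{ai}\\ H&w\end{pmatrix}.$$
It has the same rank as $H$. This forces $Y_{ai}=v^\top H^+w$, where $H^+$ is the pseudoinverse and the product is zero if $H$ is empty. So the entry is determined by the earlier columns and the entries below it.

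Split $\mathcal Y$ into finitely many semialgebraic pieces according to the set of jumps. On each piece, $Y$ can be recovered from its entries at the Case 2 positions and at the jumps: fill the columns from left to right, each from bottom to top. The projection onto these entries is injective, which proves the bound. $\square$

## B.4. Details of Theorem 4

*Proof.* **Step 1: Grouping the modalities.** Put
$$g=\max\Big\{1,\Big\lfloor\frac{h-s}{2(h-k)}\Big\rfloor\Big\},\qquad t=h-s-g(h-k),\qquad L=\lceil M/g\rceil,\qquad p=\lfloor t/L\rfloor.$$
Then $\frac{h-s}{4(h-k)}\le g\le M$, so $L\le2M/g$. Also $t=k-s$ if $g=1$, and $t\ge(h-s)/2$ otherwise. In both cases $t\ge(k-s)/2$. It follows that $p\ge\lfloor B\rfloor\ge2$.

Add independent dummy subspaces so that the modalities form $L$ groups of size $g$. Let $\mathbb B_l$ be the intersection of $\mathbb C^\perp$ with all subspaces in group $l$. The $\mathbb B_l$ are independent, uniformly distributed $t$-dimensional subspaces of $\mathbb C^\perp$.

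**Step 2: Compatible frames.** We claim that almost surely there are linear maps $U_l:\mathbb R^p\to\mathbb B_l$ with jointly independent columns, and numbers $\sigma_l>0$, such that
$$U_l^\top U_l=\sigma_l^2I,\qquad U_l^\top U_{l'}=I\quad(l\ne l').$$

Take any isometry for $U_1$. Given $U_1,\dots,U_{l-1}$, let $W$ be the sum of their ranges. Its dimension is $(l-1)p\le t-p$. For almost every $\mathbb B_l$, the projection onto $\mathbb B_l$ is injective on $W$. Then $x\mapsto(U_{l'}^\top x)_{l'<l}$ maps $\mathbb B_l$ onto $\mathbb R^{(l-1)p}$. Its kernel $W'=\mathbb B_l\cap W^\perp$ has dimension at least $p$.

Choose $V:\mathbb R^p\to\mathbb B_l\cap W'^\perp$ with $U_{l'}^\top V=I$ for all $l'<l$. Choose an isometry $O:\mathbb R^p\to W'$ and a number $\sigma_l>\|V\|$. Set
$$U_l=V+O\,(\sigma_l^2I-V^\top V)^{1/2}.$$
The required identities follow from $O^\top V=0$ and $O^\top U_{l'}=0$. The columns stay independent because $O^\top$ annihilates $W$ and $O^\top U_l$ is invertible.

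At each stage, the existence of such maps is a semialgebraic, hence measurable, condition on the subspaces. Fubini's theorem completes the induction and lets us discard the dummy subspaces.

**Step 3: The representation.** Let $z=(u,v)$ be uniform, with $u$ on the unit sphere of $\mathbb C$ and $v\in\mathbb S^{p-1}$. For $m$ in group $l$, define
$$f_m(u,v)=\frac1{\sqrt2}\Big(u+\frac{U_lv}{\sigma_l}\Big).\tag{7}$$
If $s=0$, use $f_m(v)=U_lv/\sigma_l$ instead. For $s>0$,
$$f_m(z)\cdot f_n(z')=\tfrac12\big(u\cdot u'+c_{mn}\,v\cdot v'\big),$$
where $c_{mn}=1$ within a group and $c_{mn}=1/(\sigma_l\sigma_{l'})$ between groups $l\ne l'$. For $s=0$ the score is $c_{mn}\,v\cdot v'$.

Since $c_{mn}>0$, the score is uniquely maximized at $z'=z$, so matching is perfect. Conditions (A4) and (A5) follow from these formulas. Finally, $\rho_m=p-1>B-2$ and $r_m=\rho_m+\max\{s-1,0\}$, which gives (A3). $\square$

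## B.5. Details of Corollary 2

*Proof.* Take a configuration satisfying Theorem 3. Let $Z_*$ be the set of $z$ for which $\Gamma(z)$ is complete.

**Step 1: Points of $Z_*$.** Fix $m\ne n$. Cover the latent manifold by countably many small charts $\Omega$ on which both ranks are constant. On a given chart, label the two modalities so that $r_m\le r_n$.

By the constant rank theorem, we may assume that $f_m(\Omega)$ lies in a compact piece of a $C^2$ graph of dimension $r_m$. By (5), $f_n(z)$ is normal to this graph at $f_m(z)$ for almost every $z\in Z_*\cap\Omega$. Taylor's theorem gives a constant $C$ such that, for these $z$ and all $z'\in\Omega$,
$$\delta_{nm}(z,z')\le C\|f_m(z)-f_m(z')\|^2.$$

Expanding the margins shows that
$$\delta_{mn}(z,z')+\delta_{mn}(z',z)=\delta_{nm}(z,z')+\delta_{nm}(z',z).$$
All four terms are nonnegative for almost every pair of points in $Z_*\cap\Omega$. So each is at most $2C\|f_m(z)-f_m(z')\|^2$.

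Let $\nu$ be the image under $f_m$ of the latent law restricted to $Z_*\cap\Omega$. For almost every $z$ in this set,
$$\min\{F_{mn}(z),F_{nm}(z)\}\ge e^{-2C}\,\nu\big(\{x:\|x-f_m(z)\|\le\sqrt\tau\}\big).$$

A finite measure on an $r_m$-dimensional manifold has positive lower $r_m$-dimensional density at almost every point with respect to that measure. This follows from the differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12). Hence both directions satisfy
$$\liminf_{\tau\to0}\frac{\log F_{mn}(z)}{\log(1/\tau)}\ge-\frac12\min\{r_m(z),r_n(z)\}\quad\text{almost surely on }Z_*.\tag{8}$$

By (2), almost surely on $Z_*$,
$$\binom M2^{-1}\sum_{m<n}\min\{r_m,r_n\}\le s+\binom M2^{-1}\sum_{j=2}^M(j-1)\rho_{(j)}\le s+\frac2\gamma+\frac{2\alpha_\gamma h}M.\tag{9}$$

**Step 2: Points outside $Z_*$.** For such $z$, some margin $\delta_{mn}(z,\cdot)$ is at most $-\eta<0$ with probability $q>0$. Then $\log F_{mn}(z)\ge\eta/\tau+\log q$, so the ratio in (8) tends to $+\infty$ for this pair.

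**Step 3: Integration.** For $\tau<1/2$, partition the sphere into at most $(5/\tau)^h$ cells of diameter at most $\tau$. Let $q(z)$ be the probability that $f_n(z')$ lies in the cell of $f_n(z)$. Then $\mathbb E[1/q(z)]\le(5/\tau)^h$.

Since $\delta_{mn}(z,z')\le\|f_n(z)-f_n(z')\|$, we have $F_{mn}\ge q/e$. Put $A_\tau=e(5/\tau)^h$ and $Y_{mn}=1/(A_\tau F_{mn})$. Then
$$Y_{mn}\ge0,\qquad\mathbb E\,Y_{mn}\le1,\qquad\log F_{mn}+Y_{mn}\ge-\log A_\tau.$$

The functions $(\log F_{mn}+Y_{mn})/\log(1/\tau)$ are therefore bounded below, uniformly in $z$ and $\tau$. Apply Fatou's lemma to their sum over $m\ne n$. The added terms contribute $o(1)$ in expectation. Equations (8) and (9), together with Step 2, give the result. $\square$

## B.6. Details of Theorem 5

*Proof.* **Step 1: A large code orthogonal to any small subspace.** We claim that there is an absolute $c_1>0$ such that the following holds for large $h$, with $K=\lceil e^{c_1h}\rceil$. For every subspace $W$ of dimension at most $M$, there are unit vectors $\xi_m(i)\in\mathbb A_m\cap W^\perp$, for $m\in[M]$ and $i\in[K]$, with
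$$\xi_m(i)\cdot\big(\xi_n(i)-\xi_n(i')\big)\ge\tfrac16\quad\text{for all }m,n\text{ and }i\ne i'.\tag{10}$$

Let $P_m$ be the projection onto $\mathbb A_m\cap W^\perp$. Its rank is at least $11h/16$, and $11/16>2/3$. For $w$ uniform on $\mathbb S^{h-1}$ and any fixed $v$ with $\|v\|\le1$, standard concentration bounds (Dasgupta and Gupta, 2003; Ball, 1997) give
$$\Pr\big(\|P_mw\|^2<2/3\big)\le e^{-c_2h},\qquad\Pr\big(w\cdot v>1/8\big)\le e^{-h/128},$$
with an absolute $c_2>0$.

Draw independent uniform $w_1,\dots,w_K$ and set $\xi_m(i)=P_mw_i/\|P_mw_i\|$. For small $c_1$ and large $h$,
$$KMe^{-c_2h}+K^2M^2e^{-h/128}<1.$$
For $i\ne i'$, the vector $\xi_n(i')$ is independent of $w_i$. So with positive probability, $\|P_mw_i\|^2\ge2/3$ and $w_i\cdot P_m\xi_n(i')\le1/8$ hold for all $m,n$ and $i\ne i'$.

On this event, $\xi_m(i)$ and $\xi_n(i)$ both lie within angle $\arccos\sqrt{2/3}$ of $w_i$. Hence $\xi_m(i)\cdot\xi_n(i)\ge1/3$. For $i\ne i'$,
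$$\xi_m(i)\cdot\xi_n(i')=\frac{w_i\cdot P_m\xi_n(i')}{\|P_mw_i\|}\le\frac18\sqrt{\frac32}<\frac16.$$
This proves (10).

**Step 2: Iteration.** Let $\lambda=1/100$, and let $z=(z_0,z_1,\dots)$ be uniform on $[K]^{\mathbb N}$. Start with $b_m^0=0$.

Given $b_1^l,\dots,b_M^l$, choose a code from Step 1 for $W=\operatorname{span}\{b_1^l,\dots,b_M^l\}$. Make this choice depend only on $z_0,\dots,z_{l-1}$. Let $\xi_m^l$ be its vector with index $z_l$, and set
$$b_m^{l+1}=b_m^l+\lambda^l\xi_m^l.$$
By construction,
$$b_m^l\cdot\xi_n^l=0\quad\text{for all }m,n,l.\tag{11}$$
In particular, the limit $b_m^\infty$ has squared norm $1/(1-\lambda^2)$. Define $f_m(z)=\sqrt{1-\lambda^2}\,b_m^\infty$, which is a unit vector in $\mathbb A_m$.

**Step 3: Margins.** Suppose $z$ and $z'$ first differ at index $l$. They share the vectors $b_m^l$ and the code at level $l$. Put $\epsilon=\lambda/(1-\lambda)=1/99$ and write
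$$u_m=b_m^\infty-b_m^l=\lambda^l(\xi_m^l+\eta_m),\qquad\|\eta_m\|\le\epsilon.$$
Define $u_m'$ in the same way from $z'$.

For $j>l$ we have $\|b_m^j-b_m^l\|\le\lambda^l(1+\epsilon)$. So (11) gives
$$|b_m^l\cdot u_n|=\Big|\sum_{j>l}\lambda^j(b_m^l-b_m^j)\cdot\xi_n^j\Big|\le\lambda^{2l}\epsilon(1+\epsilon),$$
and the same bound holds for $u_n'$. By (10),
$$u_m\cdot(u_n-u_n')\ge\lambda^{2l}\Big(\frac16-2\epsilon-2\epsilon(1+\epsilon)\Big).$$
Combining these estimates,
$$\delta_{mn}(z,z')\ge(1-\lambda^2)\lambda^{2l}\Big(\frac16-2\epsilon-4\epsilon(1+\epsilon)\Big)\ge\frac{\lambda^{2l}}{10}.\tag{12}$$
Thus the representation is perfectly matched on the complete graph.

**Step 4: The loss.** An independent $z'$ shares its first $l$ symbols with $z$ with probability $K^{-l}$. By (12), for every $z$ and every $l\ge0$,
$$F_{mn}(z)\le K^{-l}+\exp\Big(-\frac{\lambda^{2l}}{10\tau}\Big).$$
Take $l=\lfloor\log(1/\tau)/(4\log100)\rfloor$. Then $\lambda^{2l}\ge\sqrt\tau$, so the second term decays faster than any power of $\tau$. Therefore
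$$\limsup_{\tau\to0}\frac{\mathcal L_\tau}{\log(1/\tau)}\le-\frac{\log K}{2\log100}\le-\frac{c_1}{2\log100}\,h.\qquad\square$$
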